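# Calibrating Data-Dependent Constraints in Finite Samples: Exact Laws and Exponential Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning procedure is calibrated if its output satisfies given expected value constraints with a prescribed probability. Xue, Sun and Yurochkin showed that a distributionally robust reformulation is calibrated in the large sample limit. We study how accurately calibration can hold at a finite sample size $n$. Our estimator draws the parameter from an unbiased estimate of the density that would give the population constraint values a prescribed law. When the constraint map is the gradient of a convex function, as it is when decisions are made by pricing the constraints, this law is attained exactly on the reachable set. This holds for every data distribution and any number of bounded real-valued constraints. For general regular problems, the calibration error is $\exp(-n/\operatorname{polylog} n)$ at the same first-order cost as the robust reformulation, whose error can be of order $n^{-1/2}$. A slightly larger cost gives error $e^{-cn}$, and no consistent estimator can beat $e^{-Cn}$ in general. The method also covers constraints on ratios of expected values.

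## 1 Motivation

Many requirements on a trained model concern averages over the population on which it will be used.

**Budgets.** A service that routes requests among predictors must limit its mean spending, latency and energy use. Each request draws on all of these budgets at once.

**Churn.** An updated classifier may be allowed to disagree with the deployed one on only a small share of inputs.

**Fairness.** True positive rates must be nearly equal across groups. These rates are conditional probabilities, so the constraints involve ratios of averages.

The basic problem is

$$
\min_{\theta\in\Theta}\ F(\theta)=\mathbb E_P f(\theta;Z)\quad\text{subject to}\quad G(\theta)=\mathbb E_P\, g(\theta;Z)\le 0, \tag{1}
$$

where $g$ takes values in $\mathbb R^K$ and inequalities are coordinatewise. The distribution $P$ is known only through IID samples $Z_1,\dots,Z_n$. Fix $\alpha\in(0,1/2]$. The *calibration error* of an estimator $\hat\theta$ is

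$$
\big|\,\mathbb P\{G(\hat\theta)\le 0\}-(1-\alpha)\,\big|. \tag{2}
$$

Both signs of error matter, because satisfying the constraints more often than requested is paid for in the objective.

Xue, Sun and Yurochkin [1] replace the $k$-th empirical constraint by its worst case over a $\chi^2$ ball of radius $\rho_k/n$. For regular problems with solution $\theta^\star$ they prove

$$
\sqrt n\,G(\hat\theta)\xrightarrow{d}\mathcal N\big(-(\sqrt{\rho_k\Sigma_{kk}})_{k\le K},\ \Sigma\big),\qquad \Sigma=\operatorname{Cov}g(\theta^\star;Z). \tag{3}
$$

Suitable radii therefore drive (2) to zero. This guarantee is asymptotic. For $K\ge2$ the radii depend on unknown correlations, and constraints that are nonlinear in $P$ are left open.

We ask how small (2) can be at finite $n$. Suppose $G$ is an orientation-preserving change of variables on $\mathbb R^K$. If $\theta$ has density

$$
\psi(G(\theta))\det\nabla G(\theta), \tag{4}
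$$

then $G(\theta)$ has density $\psi$. We cannot evaluate (4). However, if $\psi$ is a polynomial of degree at most $n-K$, then (4) is a polynomial of degree at most $n$ in $P$, and it has an unbiased estimate. We find a nearly Gaussian $\psi$ for which this estimate can itself be used as a density, and we draw $\hat\theta$ from it. The resulting method has three properties.

1. **Exact law.** If each $g(\cdot;z)$ is the gradient of a convex function, then $G(\hat\theta)$ has exactly the density $\psi$ on the set of reachable values, for every $P$. No correlations are estimated (Theorem 3.1).
2. **Exponential accuracy at no first-order cost.** For bounded regular problems, the error (2) is $\exp(-n/\operatorname{polylog}n)$ and the limit (3) is retained. Inflating the variance by a small fixed factor gives $e^{-cn}$ (Theorem 3.4).
3. **Optimal order.** Without a monotonicity condition, exact calibration can be impossible, and every consistent estimator can have error at least $e^{-Cn}$ (Theorem 2.1).

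Section 2 gives the lower bound and explains the construction for one constraint. Section 3 treats multiple constraints. Section 4 gives applications, and Section 5 discusses limitations. Proofs are in the appendices.

### 1.1 Related work

The closest work is [1], which builds on Lam's calibration of divergence balls [2]. Validation methods [3, 4] reduce the dependence of constraint generalization on model complexity. Uniform convergence gives conservative finite-sample guarantees for sample average approximation (SAA) [5, 6], learned prices [7] and fair post-processing [8]. None of these determines the finite-sample law of the constraint values.

Exact distribution-free laws are classical for constraints on probabilities. Examples include order statistics [9], statistically equivalent blocks [10] and fully supported scenario programs [11]. Randomization has long been used to make binomial confidence limits exact [12]. Theorem 3.1 allows coupled, overlapping, real-valued constraints. For smooth functionals, the iterated bootstrap reduces coverage error to any fixed polynomial order under Cramér-type conditions [13, 14]. Our error is smaller than every polynomial order and requires no such condition.

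Several ingredients are borrowed. The estimate of (4) is a U-statistic [15]. Jacobian-weighted densities appear in objective perturbation [16] and generalized fiducial inference [17]. Our positivity argument combines the matching polynomial recursion of Heilmann and Lieb [18] with the nonnegativity of mixed discriminants [19]. The computation of total mass parallels the one for weighted Monge–Ampère measures [20]. Turning a nearly nonnegative signed kernel into a sampler is used in [21] for reductions between parametric models.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Jacobians have one row per component. The $1-\alpha$ standard normal quantile is $z_\alpha$. All maps are assumed measurable.

## 2 Single expected value constraint

We first consider two alternatives.

*The robust reformulation.* Take $f=\theta^2$, $g=z-\theta$, $\Theta=[0,1]$ and $Z\sim\operatorname{Bernoulli}(p)$. The estimator of [1] is a function of the sample mean $\bar Z$. For large $n$ and $\bar Z$ near $1/2$, it equals $\bar Z+z_\alpha\sqrt{\bar Z(1-\bar Z)/n}$. When $p$ crosses the value taken at $\bar Z=\lfloor n/2\rfloor/n$, the satisfaction probability jumps by a binomial point mass of order $n^{-1/2}$. The worst error on any neighborhood of $p=1/2$ is therefore at least of this order.

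*A coin toss.* One could aim a distance $\delta$ inside the feasible set with probability $1-\alpha$, and a distance $\delta$ outside it otherwise. This gives error of order $e^{-cn\delta^2}$, but the feasible outputs have excess cost of order $\delta$. The difficulty is to obtain high accuracy while keeping the cost of order $n^{-1/2}$.

Our first result limits what any estimator can do. Write $G_P$ to show the dependence on $P$, and assume:

1. **Setting:** $K=1$, $\Theta$ is an interval, and $Z$ takes finitely many values.
2. **Increasing mean:** $\mathcal P$ is an open set of distributions with full support, and $G_P$ is strictly increasing for every $P\in\mathcal P$.
3. **Two boundaries:** there are $\theta_1<\theta_2$ and $P_1,P_2\in\mathcal P$ with $G_{P_j}(\theta_j)=0$.

**Theorem 2.1.** *Suppose there is no $\beta>0$ such that $g(\theta_2;z)\ge\beta g(\theta_1;z)$ for all $z$. Then there is $C<\infty$ such that, for every $n$, every possibly randomized estimator, and every $P_0\in\mathcal P$,*

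$$
\sup_{P\in\mathcal P}\big|\mathbb P_P\{G_P(\hat\theta)\le0\}-(1-\alpha)\big|\ \ge\ e^{-Cn}\,\mathbb P_{P_0}\{\theta_1<\hat\theta\le\theta_2\}.
$$

For example, take $z=(z^{(1)},z^{(2)})\in\{-1,1\}^2$, $g=z^{(1)}+\theta z^{(2)}$, $f=(\theta-1)^2$ and $\Theta=[-1/2,1/2]$. Under $P_0$, let the coordinates be independent with means $0$ and $1/2$. This problem satisfies the assumptions of [1], with $\theta^\star=0$. The theorem applies on every small neighborhood of $P_0$ with $\theta_2=-\theta_1$ small, because $g(\theta_2;\cdot)-\beta g(\theta_1;\cdot)$ is odd and not identically zero. We conclude that:

1. every consistent estimator has error at least $e^{-Cn}/2$ on that neighborhood for large $n$;
2. an exactly calibrated estimator almost surely stays a fixed distance from $\theta^\star$.

Thus exactness requires monotonicity *sample by sample*, up to a positive rescaling of the constraint.

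### 2.1 Sampling from an unbiased density estimate

The construction is already visible at $n=3$. Suppose each $g_j=g(\cdot;Z_j)$ increases smoothly from $-1/2$ to $1/2$. Let $\psi(v)=\frac{24}{23}(1-v^2/2)$ on $[-1/2,1/2]$, and set

$$
\hat p(\theta)=\frac{24}{23}\,\frac{d}{d\theta}\left[\frac{g_1+g_2+g_3}{3}-\frac{g_1g_2g_3}{6}\right].
$$

For every sample, $\hat p$ is nonnegative and integrates to one. Independence gives $\mathbb E\hat p=\psi(G)G'$. A draw $\hat\theta$ from $\hat p$ therefore satisfies $G(\hat\theta)\sim\psi$, whatever $P$ is.

## 3 Multiple expected value constraints

Let $N=n-K\ge2$ and $\zeta\sim\mathcal N(0,\mathrm{Id}_K)$. For $v,v_1,\dots,v_N\in\mathbb R^K$ define

$$
H(v_1,\dots,v_N)=\mathbb E_\zeta\prod_{j=1}^N\Big(1+\frac{\mathrm i\,\zeta^\top v_j}{\sqrt N}\Big),\qquad h(v)=H(v,\dots,v), \tag{5}
$$

where $\mathrm i=\sqrt{-1}$. The function $H$ is real, symmetric and affine in each argument. The polynomial $h$ is positive on the ball $\mathbb B=\{|v|\le1/2\}$ (Lemma B.1).

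Choose a compact convex set $\mathcal Y\subseteq\mathbb B$ with nonempty interior. Put $\kappa=\int_{\mathcal Y}h$, and let $W$ have density $h/\kappa$ on $\mathcal Y$. This is our reference law. When $\mathcal Y=\mathbb B$, it is approximately $\mathcal N(0,\mathrm{Id}/n)$.

We work with a centered and scaled constraint map $y(u;z)\in\mathbb R^K$, indexed by $u\in U\subseteq\mathbb R^K$. Write $y_j(u)=y(u;Z_j)$ and $Y(u)=\mathbb E\,y(u;Z)$. Let $\mathcal I$ be the set of ordered tuples $I=(i_1,\dots,i_K)$ of distinct sample indices. Let $D_I(u)$ be the determinant of the matrix whose $k$-th row is the $k$-th row of $\nabla y_{i_k}(u)$.

> **Algorithm 1.**
> 1. Form
> $$\hat p(u)=\frac1{\kappa|\mathcal I|}\sum_{I\in\mathcal I}H\big((y_j(u))_{j\notin I}\big)\,D_I(u). \tag{6}$$
> 2. Set $\tilde p=\hat p_+/\max\{1,\int_U\hat p_+\}$.
> 3. Draw $\hat u$ from the sub-probability density $\tilde p$. With the remaining probability, abstain.

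Any event about the output is taken to fail when the algorithm abstains. Each term of (6) is affine in each sample's contribution, so independence gives

$$
\mathbb E\,\hat p(u)=\kappa^{-1}h(Y(u))\det\nabla Y(u). \tag{7}
$$

The main work is to show that step 2 changes nothing, or almost nothing.

### 3.1 An exact law

Let $U=\mathbb R^K$ and assume:

1. **Boundedness:** $y(u;z)\in\mathcal Y$ for all $u,z$.
2. **Monotonicity:** $y(\cdot;z)$ is continuously differentiable. Its Jacobian is symmetric, positive semidefinite, and bounded on compact sets uniformly in $z$.

**Theorem 3.1.** *Let $R=Y(\mathbb R^K)$. For every $P$, every $n\ge K+2$ and every Borel set $A$,*

$$
\mathbb P\{Y(\hat u)\in A\}=\mathbb P\{W\in A\cap R\}.
$$

*In particular, the algorithm abstains with probability $\mathbb P\{W\notin R\}$.*

No estimator can produce a value outside $R$. On $R$, the law does not depend on the data distribution at all.

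To translate this into constraint satisfaction, let $\Theta=\mathbb R^K$ and suppose $g$ satisfies the monotonicity assumption. Suppose it takes values in a known compact convex set $\mathcal G\subseteq\{|v|\le B\}$ with $0$ in its interior. For $|q|\le1/(4\sqrt K)$, run Algorithm 1 with

$$
u=\theta,\qquad y=\frac{g}{4B}+q\mathbf 1,\qquad \mathcal Y=\frac{\mathcal G}{4B}+q\mathbf 1 .
$$

**Corollary 3.2.** *For all $n$ above a threshold depending only on $(\mathcal G,B,\alpha)$, there is $q=O(n^{-1/2})$, independent of $P$ and $g$, with $\mathbb P\{W\le q\mathbf 1\}=1-\alpha$. For this $q$ and every $P$:*

1. *The algorithm returns an infeasible point with probability at most $\alpha$.*
2. *Its calibration error is at most its abstention probability. This probability is $O(e^{-cn})$ if $G(\mathbb R^K)$ contains a neighborhood of $0$.*
3. *If $G(\mathbb R^K)$ contains the interior of $\mathcal G$, then $\mathbb P\{G(\hat\theta)\le0\}=1-\alpha$.*

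### 3.2 Exponential accuracy without monotonicity

The same algorithm works without monotonicity, and the constraints can be scaled by their variance instead of their range. Take $\mathcal Y=\mathbb B$ and $U=\{|u|\le r\}$ with $0<r\le1$. The values of $y$ may now leave $\mathbb B$. Assume, throughout $U$:

1. **Smoothness:** for some $B\ge1$ and all $z$, we have $|y|\le B$ and $\|\nabla y\|\le B$, and $\nabla y$ is $B$-Lipschitz.
2. **Variance slack:** $\mathbb E[yy^\top]\preceq(1-2\varepsilon)\mathrm{Id}$ for some $\varepsilon\in(0,1/4]$.
3. **Local invertibility:** $\|\nabla Y-\mathrm{Id}\|\le1/4$ and $|Y(0)|\le r/4$.

**Theorem 3.3.** *Let $\delta=\min\{\varepsilon^2,r\}$. There are $C,c>0$, depending only on $K$ and $B$, such that*

$$
\sup_A\big|\mathbb P\{Y(\hat u)\in A\}-\mathbb P\{W\in A\}\big|\le Cn^Ke^{-c\delta^2n}.
$$

We now return to (1), with $\Theta\subset\mathbb R^d$ compact. Assume that the following hold under a distribution $P_0$.

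1. **Smoothness and boundedness:** on an open convex set containing $\Theta$, the functions $f,g$ and their first two derivatives in $\theta$ are continuous and uniformly bounded.
2. **Uniqueness:** the solution $\theta^\star$ is unique and lies in the interior of $\Theta$.
3. **Nondegeneracy:** $\nabla G(\theta^\star)$ has rank $K$, the multiplier $\lambda^\star$ has positive entries, and $\Sigma\succ0$.
4. **Second-order condition:** the Hessian of the Lagrangian at $(\theta^\star,\lambda^\star)$ is positive definite on the null space of $\nabla G(\theta^\star)$.

These follow the assumptions of [1], with boundedness in place of sub-Gaussian tails and with $\Sigma$ nonsingular. A small pilot sample reduces the problem to Theorem 3.3.

> **Algorithm 2** (tuning parameter $t\in(0,1/2)$).
> 1. Solve the SAA of (1) on the first $\lceil tn\rceil$ samples, obtaining $\tilde\theta$. Let $\tilde J$ and $\tilde\Sigma$ be the pilot averages of $\nabla g$ and $gg^\top$ at $\tilde\theta$. Set $S=(1+t)\tilde\Sigma$.
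> 2. Let $W$ have the reference law for the remaining sample size, with $\mathcal Y=\mathbb B$. Choose $q$ so that $m=q(\sqrt{S_{kk}})_{k\le K}$ satisfies $\mathbb P_W\{S^{1/2}W\le m\}=1-\alpha$.
> 3. For $|u|\le t^2$, put
> $$\theta(u)=\tilde\theta+\tilde J^\top(\tilde J\tilde J^\top)^{-1}S^{1/2}u,\qquad y(u;z)=S^{-1/2}\big(g(\theta(u);z)+m\big).$$
> 4. Run Algorithm 1 on the remaining samples and return $\hat\theta=\theta(\hat u)$. Abstain if any step is undefined or $\theta(\cdot)$ leaves $\Theta$.

Let $\sigma=(\sqrt{\Sigma_{kk}})_{k\le K}$, and let $z^\star$ solve $\mathbb P\{\mathcal N(0,\Sigma)\le z^\star\sigma\}=1-\alpha$.

**Theorem 3.4.** *There are $t_0,C,c>0$ such that, for all $n$, all $t\le t_0$, and all $P$ within total variation distance $t^3$ of $P_0$,*

$$
\big|\mathbb P_P\{G_P(\hat\theta)\le0\}-(1-\alpha)\big|\le Cn^de^{-ct^7n}.
$$

*The same bound holds for the abstention probability. Under $P_0$, with $t=1/\log n$,*

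$$
\sqrt n\,G(\hat\theta)\xrightarrow{d}\mathcal N(-z^\star\sigma,\Sigma),\qquad
\sqrt n\big(F(\hat\theta)-F(\theta^\star)\big)\xrightarrow{d}\mathcal N\big(z^\star\lambda^{\star\top}\sigma,\ \lambda^{\star\top}\Sigma\lambda^\star\big).
$$

*For fixed $t\le t_0$, both limits are multiplied by $\sqrt{(1+t)/(1-t)}$.*

Two consequences follow.

1. With $t=1/\log n$, the limits are those of the estimator of [1] with the correctly calibrated radii $\rho_k=(z^\star)^2$. The error falls to $\exp(-cn/\log^7n)$ for large $n$, at no first-order cost.
2. With $t$ fixed, the error is $O(e^{-cn})$ uniformly on a neighborhood of $P_0$. By Theorem 2.1, only the constant in the exponent can be improved in general.

## 4 Application to resource allocation and fair machine learning

### 4.1 Priced decisions

Suppose we observe a context $x$ and choose an action $a$ from a finite set $\mathcal A$. The action has a bounded cost $\ell(a,x)$, which may come from any model trained on separate data. It contributes a known bounded vector $\gamma(a,x)\in\mathbb R^K$ to the constraints. This covers budgets, churn, and selection quotas for overlapping observed groups. For a temperature $\tau>0$, the Lagrangian policy is

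$$
\pi_\theta(a\mid x)\propto\exp\{(\theta^\top\gamma(a,x)-\ell(a,x))/\tau\}.
$$

Its constraint map $g(\theta;x)=\sum_a\pi_\theta(a\mid x)\gamma(a,x)$ has Jacobian $\operatorname{Cov}_{\pi_\theta}(\gamma)/\tau$. Theorem 3.1 therefore applies for every $\tau$, every cost model and every distribution of contexts.

Little is lost by using this family. By the Gibbs variational principle, $\pi_\theta$ has expected cost within $\tau\log|\mathcal A|$ of the best randomized policy with the same constraint values.

The family also reaches every interior point of the set $\mathcal R$ of constraint values attainable by randomized policies. Indeed, $G=\nabla\Phi$ for

$$
\Phi(\theta)=\tau\,\mathbb E\log\sum_a e^{(\theta^\top\gamma(a,X)-\ell(a,X))/\tau}.
$$

Up to an additive constant, $\Phi$ dominates the support function of $\mathcal R$. Hence $\Phi(\theta)-v^\top\theta$ attains its minimum for each $v$ in the interior of $\mathcal R$.

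If $\gamma$ depends only on the action, then $\mathcal R=\operatorname{conv}\gamma(\mathcal A)$. Examples are label frequencies in multi-label prediction and item exposures in ranking. When this polytope has $0$ in its interior, we take it as $\mathcal G$. Corollary 3.2 then gives satisfaction probability exactly $1-\alpha$ for every $P$.

### 4.2 Ratio constraints

Write $b_e=\mathbb P\{\text{group }e,\text{ positive label}\}$. Let $M_e(\theta)$ be the probability that, in addition, the prediction is positive. Approximate equality of opportunity requires $M_1/b_1-M_0/b_0\le\eta$, or equivalently

$$
M_1b_0-M_0b_1-\eta\, b_0b_1\le0 .
$$

More generally, a rational constraint whose denominator has known sign becomes a polynomial constraint in expected values.

Split the sample into blocks of a fixed size $L$, at least the degree of the polynomial. Let $g^{(L)}$ be the U-statistic of a block that is unbiased for the polynomial. With blocks as samples, the problem has the form (1), and Theorem 3.4 applies whenever its assumptions hold for this problem. By Hoeffding's variance formula [15], $L\operatorname{Cov}g^{(L)}$ equals the delta-method covariance up to $O(1/L)$. Thus the ratio constraints left open in [1] can be calibrated with exponential accuracy and arbitrarily small variance inflation.

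Rate constraints meet the smoothness assumption for mixtures of fixed classifiers, where they are affine in the weights. They also meet it for randomized logistic classifiers with bounded features.

### 4.3 Unknown active set

Suppose (1) has further smooth constraints that are slack at $\theta^\star$. As in the two-stage method of [1], solve the pilot problem with all constraints and retain those that are active. On the event used in Appendix E, every $\theta(u)$ is within $O(t^2)$ of $\theta^\star$. For small $t$, the slack constraints are then inactive in the pilot problem and hold at every $\theta(u)$. Theorem 3.4 remains valid, with $K$ counting the active constraints.

## 5 Summary and discussion

For convex gradient constraints, the population constraint values can be given a known law exactly. For general regular problems, exact calibration can be impossible, and the best uniform accuracy is exponential in $n$. Nearly exponential accuracy is available at the first-order cost of the robust reformulation.

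The results concern statistical possibility, and we report no experiments. For fixed $K$, Gauss–Hermite quadrature evaluates (6) in polynomially many operations. That cost is exponential in $K$, and sampling also requires $K$-dimensional integration. We assume bounded constraints and have not optimized the constants in Theorem 3.4.

The exact law scales with the range of the constraints, while the exponentially accurate law scales with their variance. We do not know whether exact calibration and variance-adaptive cost can be achieved together for all convex gradient constraints.

## References

1. S. Xue, Y. Sun and M. Yurochkin. Calibrated data-dependent constraints with exact satisfaction guarantees. *NeurIPS*, 2022. arXiv:2301.06195.
2. H. Lam. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research*, 2019.
3. A. Cotter et al. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*, 2019.
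4. H. Lam and H. Qian. Combating conservativeness in data-driven optimization under uncertainty: a solution path approach. arXiv:1909.06477.
5. W. Wang and S. Ahmed. Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters*, 2008.
6. R. I. Oliveira and P. Thompson. Sample average approximation with heavier tails I. arXiv:1705.00822.
7. J. Hsu, J. Morgenstern, R. Rogers, A. Roth and R. Vohra. Do prices coordinate markets? *STOC*, 2016.
8. R. Xian, L. Yin and H. Zhao. Fair and optimal classification via post-processing. *ICML*, 2023.
9. S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 1941.
10. J. W. Tukey. Non-parametric estimation II. *Ann. Math. Statist.*, 1947.
11. M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.
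12. W. L. Stevens. Fiducial limits of the parameter of a discontinuous distribution. *Biometrika*, 1950.
13. P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika*, 1988.
14. P. Hall. *The Bootstrap and Edgeworth Expansion*. Springer, 1992.
15. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
16. K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
17. J. Hannig, H. Iyer, R. C. S. Lai and T. C. M. Lee. Generalized fiducial inference: a review and new results. *JASA*, 2016.
18. O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.
19. R. B. Bapat. Mixed discriminants of positive semidefinite matrices. *Linear Algebra Appl.*, 1989.
20. R. J. Berman and D. Witt Nyström. Complex optimal transport and the pluripotential theory of Kähler–Ricci solitons. arXiv:1401.8264.
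21. M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

## A Proof of Theorem 2.1

Write $g_j=g(\theta_j;\cdot)$. Stiemke's theorem of the alternative gives one of the following:

- a distribution $Q$ with full support and $\mathbb E_Qg_1=\mathbb E_Qg_2=0$;
- numbers $a_1,a_2$ such that $a_1g_1+a_2g_2$ is nonnegative and not identically zero.

In the second case, taking expectations under $P_1$ and $P_2$ gives $a_2G_{P_1}(\theta_2)>0$ and $a_1G_{P_2}(\theta_1)>0$. Thus $a_2>0>a_1$, and $g_2\ge(-a_1/a_2)g_1$, contrary to the hypothesis. So $Q$ exists.

Let $\Delta$ be the supremum in the theorem, and put $P_{j,s}=(1-s)P_j+sQ$. Each $P_{j,s}$ gives $g_j$ mean zero. There is $\eta\in(0,1)$ such that $P_{j,s}\in\mathcal P$ for $s\in[0,\eta]$ and $j=1,2$. For these $s$, feasibility under $P_{j,s}$ is the event $\hat\theta\le\theta_j$. Hence

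$$
p_j(s)=\mathbb P_{P_{j,s}}\{\hat\theta\le\theta_j\}-(1-\alpha)
$$

is a polynomial of degree at most $n$ with $|p_j|\le\Delta$ on $[0,\eta]$.

By Chebyshev's extremal inequality, a polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(2x)^n$ at $x\ge1$. Thus $|p_j(1)|\le(4/\eta)^n\Delta$, and

$$
\mathbb P_Q\{\theta_1<\hat\theta\le\theta_2\}=p_2(1)-p_1(1)\le2(4/\eta)^n\Delta .
$$

Finally, $P_0^n\le(\min_zQ(z))^{-n}Q^n$ as measures. ∎

## B Properties of the kernel

**Lemma B.1.**

1. *If $v_1,\dots,v_N\in\mathbb B$, then $H(v_1,\dots,v_N)>0$.*
2. *On $\mathbb B$, we have $1-(N-1)|v|^2/2\le h(v)\le e^{-(N-1)|v|^2/2}$. For fixed $w$, we have $h(w/\sqrt N)\to e^{-|w|^2/2}$.*
3. *If $\mathcal Y=\mathbb B$, then $\kappa\ge c_KN^{-K/2}$ and $\sqrt NW\xrightarrow{d}\mathcal N(0,\mathrm{Id})$. Moreover, $\mathbb P\{e^\top W>x\}\le\mathbb P\{\zeta_1>x\sqrt{N-1}\}$ for all unit vectors $e$ and $x\ge0$.*

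*Proof.* (1) For $V\subseteq\{1,\dots,N\}$, let $H_V$ be (5) with the product restricted to $V$. For $j\in V$, Gaussian integration by parts gives

$$
H_V=H_{V\setminus\{j\}}-\frac1N\sum_{k\in V\setminus\{j\}}v_j^\top v_k\,H_{V\setminus\{j,k\}} .
$$

We show by induction on $|V|$ that $H_V\ge H_{V\setminus\{j\}}/2>0$, starting from $H_\emptyset=H_{\{j\}}=1$. The induction hypothesis gives $0<H_{V\setminus\{j,k\}}\le2H_{V\setminus\{j\}}$. Since $|v_j^\top v_k|\le1/4$, the subtracted term is at most $H_{V\setminus\{j\}}/2$.

(2) The Hermite polynomial $\mathrm{He}_N(x)=\mathbb E(x+\mathrm i\zeta_1)^N$ has real zeros, symmetric about the origin. Therefore

$$
h(v)=(|v|/\sqrt N)^N\,\mathrm{He}_N(\sqrt N/|v|)=\prod_l(1-a_l|v|^2)
$$

with $a_l>0$. Part (1) forces $a_l<4$. Comparing coefficients of $|v|^2$ gives $\sum_la_l=(N-1)/2$. Both bounds and the limit follow.

(3) The lower bound on $h$, applied on $\{|v|\le1/(2\sqrt N)\}$, bounds $\kappa$. Dominated convergence gives the limit law. Each factor $(1-a_lx)e^{a_lx}$ decreases in $x\ge0$. Hence the density ratio of $W$ to $\zeta/\sqrt{N-1}$ is radially nonincreasing, and $|W|$ is stochastically smaller than $|\zeta|/\sqrt{N-1}$. Both vectors are rotation invariant, which gives the tail bound. ∎

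The next two lemmas use the identity

$$
H(v_1,\dots,v_N)=e^{N|s|^2/2}\,\mathbb E\Big[e^{-\mathrm i\sqrt Ns^\top\zeta}\prod_{j=1}^N\Big(1-s^\top v_j+\frac{\mathrm i\,\zeta^\top v_j}{\sqrt N}\Big)\Big],\qquad s\in\mathbb R^K. \tag{8}
$$

It follows by shifting the Gaussian integral from $\zeta$ to $\zeta+\mathrm i\sqrt Ns$.

**Lemma B.2.** *If $N^{-1}\sum_{j\le N}v_jv_j^\top\preceq(1-\varepsilon)\mathrm{Id}$ and $\bar v=N^{-1}\sum_{j\le N}v_j$, then*

$$
|H(v_1,\dots,v_N)|\le\varepsilon^{-K/2}e^{-N|\bar v|^2/4}.
$$

*Proof.* For real $a,b$, we have $|1-a+\mathrm ib|\le e^{-a+(a^2+b^2)/2}$. Thus (8) gives

$$
|H|\le e^{N(|s|^2-s^\top\bar v)}\,\mathbb Ee^{(1-\varepsilon)|\zeta|^2/2}.
$$

Take $s=\bar v/2$. ∎

**Lemma B.3.** *Let $v_1,\dots,v_n$ satisfy $|v_j|\le B$ and $N^{-1}\sum_{j\le n}v_jv_j^\top\preceq(1-\varepsilon)\mathrm{Id}$. Suppose that $0<s_0\le\varepsilon/(4B)$ and $|N^{-1}\sum_{j\le n}v_j|\le\varepsilon s_0/2$. Then there is $H_0>0$ such that, for every $I\in\mathcal I$,*

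$$
\big|H((v_j)_{j\notin I})/H_0-1\big|\le C_{K,B}\big(s_0+\varepsilon^{-3/2}N^{-1/2}\big).
$$

*Proof.* On $\{|s|\le s_0\}$ consider the map

$$
s\mapsto\frac1N\sum_{j\le n}\frac{v_j}{1-s^\top v_j}=\frac1N\sum_{j\le n}v_j+\Big(\frac1N\sum_{j\le n}\frac{v_jv_j^\top}{1-s^\top v_j}\Big)s .
$$

The matrix has norm at most $(1-\varepsilon)/(1-\varepsilon/4)\le1-\varepsilon/2$. The map therefore sends the ball into itself, and Brouwer's theorem gives a fixed point $s$. Put

$$
x_j=\frac{v_j}{1-s^\top v_j},\qquad b_j=\frac{\zeta^\top x_j}{\sqrt N},\qquad X=\frac1N\sum_{j\le n}x_jx_j^\top .
$$

Then $|x_j|\le2B$ and $\sum_jb_j=\sqrt Ns^\top\zeta$. Also $\|X\|\le(1-\varepsilon)/(1-\varepsilon/4)^2\le1-\varepsilon/2$. Identity (8) becomes

$$
H((v_j)_{j\notin I})=e^{N|s|^2/2}\prod_{j\le n}(1-s^\top v_j)\ \mathbb E\Big[Q_I\prod_{j\le n}(1+\mathrm ib_j)e^{-\mathrm ib_j}\Big],
$$

where $Q_I=\prod_{j\in I}(1-s^\top v_j+\mathrm i\zeta^\top v_j/\sqrt N)^{-1}$. Each inverted factor has modulus at least $3/4$, so $|Q_I-1|\le C(s_0+|\zeta|/\sqrt N)$.

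For real $b$, the quantity $\log(1+\mathrm ib)-\mathrm ib-b^2/2$ has nonpositive real part. Its derivative is $-\mathrm ib^2/(1+\mathrm ib)$, so its modulus is at most $|b|^3/3$. Consequently

$$
\prod_{j\le n}(1+\mathrm ib_j)e^{-\mathrm ib_j}=e^{\zeta^\top X\zeta/2+\Lambda},\qquad \operatorname{Re}\Lambda\le0,\quad|\Lambda|\le B|\zeta|^3/\sqrt N .
$$

Set $H_0=e^{N|s|^2/2}\prod_{j\le n}(1-s^\top v_j)\det(\mathrm{Id}-X)^{-1/2}$. Then $H/H_0$ is the expectation of $Q_Ie^\Lambda$ under $\zeta\sim\mathcal N(0,(\mathrm{Id}-X)^{-1})$. This covariance is at most $(2/\varepsilon)\mathrm{Id}$, and $|Q_Ie^\Lambda-1|\le|Q_I-1|+|\Lambda|$. Taking expectations proves the claim. ∎

## C Proofs of Theorem 3.1 and Corollary 3.2

**Step 1: nonnegativity.** Fix the sample and write $J_j=\nabla y_j$. By multilinearity in the rows,

$$
\det\Big(\sum_jw_jJ_j\Big)=\sum_{I\in\{1,\dots,n\}^K}w_{i_1}\cdots w_{i_K}D_I, \tag{9}
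$$

where $D_I$ is defined in the same way for repeated indices. Write each $J_j$ as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula then shows that all coefficients of the polynomial (9) are nonnegative.

In particular, the sum of $D_I$ over the orderings of a fixed $K$-element set is nonnegative. The factor $H$ in (6) depends only on that set and is positive by Lemma B.1. Hence $\hat p\ge0$.

**Step 2: the mass is at most one.** By monotonicity, $y_j=\nabla\phi_j$ for a convex $C^2$ function $\phi_j$. For $\eta>0$ define

$$
\phi_0(u)=\log\int_{\mathcal Y}e^{u^\top v}\,dv,\qquad\phi_j^\eta=\log\big(e^{\phi_j}+\eta e^{\phi_0}\big).
$$

With $\omega=e^{\phi_j}/(e^{\phi_j}+\eta e^{\phi_0})\in(0,1)$, the gradient and Hessian of $\phi_j^\eta$ are

$$
y_j^\eta=\omega y_j+(1-\omega)\nabla\phi_0,
$$

$$
J_j^\eta=\omega J_j+(1-\omega)\nabla^2\phi_0+\omega(1-\omega)(y_j-\nabla\phi_0)(y_j-\nabla\phi_0)^\top .
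$$

Here $\nabla\phi_0$ and $\nabla^2\phi_0$ are the mean and covariance of a positive density on $\mathcal Y$. Thus $y_j^\eta\in\operatorname{int}\mathcal Y$ and $J_j^\eta\succ0$.

For positive weights $w_j$ summing to one, the map $\sum_jw_jy_j^\eta$ is therefore an injective local diffeomorphism into $\operatorname{int}\mathcal Y$. It is also onto. Indeed, $\sum_jw_j\phi_j^\eta\ge\phi_0+\log\eta$, and $\phi_0(u)-v^\top u\to\infty$ as $|u|\to\infty$ for each $v\in\operatorname{int}\mathcal Y$. So $\sum_jw_j\phi_j^\eta(u)-v^\top u$ has a minimizer.

Now consider

$$
T(w;u)=\mathbb E_\zeta\Big[\Big(\sum_{j\le n}w_j\big(1+\mathrm i\zeta^\top y_j^\eta(u)/\sqrt N\big)\Big)^N\Big]\det\Big(\sum_{j\le n}w_jJ_j^\eta(u)\Big).
$$

This polynomial in $w$ is homogeneous of degree $N+K=n$. When the weights sum to one, its first factor is $h(\sum_jw_jy_j^\eta)$. Change of variables and homogeneity give

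$$
\int_{\mathbb R^K}T(w;u)\,du=\kappa\Big(\sum_jw_j\Big)^n,\qquad w\in(0,\infty)^n .
$$

Extract the coefficient of $w_1\cdots w_n$. Coefficient extraction is a fixed finite linear combination of evaluations in $(0,\infty)^n$, so it commutes with the integral. By (9), the coefficient of $T$ is $N!\,|\mathcal I|\,\kappa\,\hat p^\eta=n!\,\kappa\,\hat p^\eta$, where $\hat p^\eta$ is (6) formed from the $y_j^\eta$. The coefficient on the right is $n!\,\kappa$. Thus $\int\hat p^\eta=1$.

Step 1 gives $\hat p^\eta\ge0$, and $\hat p^\eta\to\hat p$ pointwise as $\eta\downarrow0$. Fatou's lemma yields $\int\hat p\le1$. Therefore $\tilde p=\hat p$.

**Step 3: the law.** By Tonelli's theorem and (7),

$$
\mathbb P\{Y(\hat u)\in A\}=\kappa^{-1}\int\mathbf 1_A(Y)\,h(Y)\det\nabla Y\,du .
$$

The $C^1$ map $Y$ is injective on the open set $\{\det\nabla Y>0\}$. To see this, suppose $Y(u)=Y(u')$. The continuous nonnegative function $(u'-u)^\top\nabla Y\,(u'-u)$ integrates to zero along the segment from $u$ to $u'$. It therefore vanishes at $u$, which forces $u'=u$.

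By Sard's theorem, the image of $\{\det\nabla Y=0\}$ has measure zero. Change of variables now gives $\kappa^{-1}\int_{A\cap R}h$. Since $R\subseteq\mathcal Y$, this proves Theorem 3.1. ∎

**Proof of Corollary 3.2.** The choices of $y$ and $\mathcal Y$ satisfy the assumptions of Theorem 3.1, and $G\le0$ is equivalent to $Y\le q\mathbf 1$.

The probability $\mathbb P\{W\le q\mathbf 1\}$ is continuous in $q$. At $q=x/\sqrt N$, the set $\mathcal Y$ eventually contains a fixed neighborhood of $0$. By Lemma B.1(2) and dominated convergence, the probability tends to $\mathbb P\{\zeta_1\le x\}^K$. The intermediate value theorem gives the required $q$.

By Theorem 3.1, the probabilities of a feasible and an infeasible output are at most $1-\alpha$ and $\alpha$. The two shortfalls sum to $\mathbb P\{W\notin R\}$. In case 3 this is zero, because the boundary of $\mathcal Y$ has measure zero. In case 2, $R$ eventually contains a fixed ball about $0$, and Lemma B.1(2) makes it exponentially small. ∎

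## D Proof of Theorem 3.3

Constants depend only on $K$ and $B$. We may assume $n\delta^2\ge C_0$ for a large constant $C_0$, since otherwise the bound holds after increasing $C$. Then $\delta^{-1}\le n^{1/2}$ and $\kappa^{-1}\varepsilon^{-K/2}\le Cn^{5K/8}$. Write $\mathsf e$ for any quantity bounded in absolute value by $Cn^Ke^{-c\delta^2n}$.

**Step 1: the population map.** Local invertibility makes $Y$ injective with positive Jacobian determinant, and gives $|Y|\ge r/2$ on $\partial U$. For $|v|\le r/2$, the map $u\mapsto u-Y(u)+v$ is a contraction of $U$ into itself. Hence $Y(U)\supseteq\{|v|\le r/2\}$. Also $YY^\top\preceq\mathbb E[yy^\top]$, so $|Y|^2\le1-2\varepsilon$.

Lemma B.2, with all arguments equal, now bounds $h$ on the symmetric difference of $Y(U)$ and $\mathbb B$. Uniformly in $A$,

$$
\kappa^{-1}\int_U\mathbf 1_A(Y)\,h(Y)\det\nabla Y\,du=\mathbb P\{W\in A\}+\mathsf e . \tag{10}
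$$

In view of (7), it remains to prove $\mathbb E\|\tilde p-\hat p\|_{L^1(U)}=\mathsf e$.

**Step 2: a good event.** Let $\mathcal E$ be the event that the sample means of $y$, $yy^\top$ and $\nabla y$ are within $\delta/8$ of their expectations throughout $U$. Hoeffding's inequality on a net of mesh $c\delta$ gives

$$
\mathbb P(\mathcal E^c)\le C\delta^{-K}e^{-c\delta^2n}.
$$

On $\mathcal E$, for all $u\in U$ and $I\in\mathcal I$,

$$
\frac1N\sum_{j\le n}y_jy_j^\top\preceq(1-\varepsilon)\mathrm{Id},\qquad
\Big|\frac1N\sum_{j\notin I}y_j-Y\Big|\le\frac\delta4,\qquad
\frac1{|\mathcal I|}\sum_{I\in\mathcal I}D_I\ge2^{-K-1}. \tag{11}
$$

The first two bounds use $1/n\le\delta^2/C_0$. For the third, (9) shows that the average of $D_I$ over all tuples is $\det(n^{-1}\sum_j\nabla y_j)\ge2^{-K}$. Since $|D_I|\le B^K$, removing tuples with repeated indices changes the average by $O(1/n)$.

**Step 3: the negative part.** Work on $\mathcal E$, and take $s_0=c_1\varepsilon$ in Lemma B.3. Choose $c_1$ small and $C_0$ large so that the bound in that lemma is at most $2^{-K-2}B^{-K}$. Wherever $|N^{-1}\sum_{j\le n}y_j|\le c_1\varepsilon^2/2$, we obtain

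$$
\kappa\hat p\ge H_0\,(2^{-K-1}-2^{-K-2})>0 .
$$

At all other points, $|N^{-1}\sum_{j\notin I}y_j|\ge c_1\delta/4$ for every $I$, and Lemma B.2 gives $|\hat p|=\mathsf e$. Thus $\int_U\hat p_-=\mathsf e$ on $\mathcal E$.

**Step 4: the total mass.** On $(\mathbb R^K)^n$, with coordinates $v_{j,k}$, define the $K$-form

$$
\Omega=\frac1{\kappa|\mathcal I|}\sum_{I\in\mathcal I}H((v_j)_{j\notin I})\,dv_{i_1,1}\wedge\dots\wedge dv_{i_K,K}.
$$

This form is closed. Indeed, the terms of $d\Omega$ are indexed by $I$, an index $j\notin I$, and a coordinate $k$. By (5), the coefficient $\partial H/\partial v_{j,k}$ depends on $(I,j)$ only through the set $I\cup\{j\}$. Exchanging $j$ and $i_k$ preserves the coefficient and reverses the sign of the wedge product. The terms cancel in pairs.

Map $[0,1]\times U$ into $(\mathbb R^K)^n$ by

$$
v_j(s,u)=(1-s)Y(u)+s\,y_j(u).
$$

The pullback of $\Omega$ is $\hat p\,du$ on $\{s=1\}$ and $\kappa^{-1}h(Y)\det\nabla Y\,du$ on $\{s=0\}$. By Stokes' theorem, their integrals differ by the integral over $[0,1]\times\partial U$, up to sign. The map is $C^1$, which suffices by smooth approximation.

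On $\mathcal E$, convexity of $v\mapsto vv^\top$ and (11) give $N^{-1}\sum_{j\notin I}v_jv_j^\top\preceq(1-\varepsilon)\mathrm{Id}$. On $[0,1]\times\partial U$ we also have $|N^{-1}\sum_{j\notin I}v_j|\ge r/4$. Lemma B.2 bounds each $H$ there by $\varepsilon^{-K/2}e^{-Nr^2/64}$, and the partial derivatives of each $v_j$ are bounded by $2B$. The boundary integral is therefore $\mathsf e$. With (10), this gives $\int_U\hat p=1+\mathsf e$ on $\mathcal E$.

Steps 3 and 4 together show that, on $\mathcal E$,

$$
\|\tilde p-\hat p\|_{L^1}\le2\int_U\hat p_-+\Big|\int_U\hat p-1\Big|=\mathsf e .
$$

**Step 5: the complement of $\mathcal E$.** Fix $u$ and $I$. Minkowski's inequality and independence give

$$
\big(\mathbb E\,H((y_j)_{j\notin I})^2\big)^{1/2}\le\mathbb E_\zeta\big(1+\zeta^\top\mathbb E[yy^\top]\zeta/N\big)^{N/2}\le\varepsilon^{-K/2}.
$$

Since $|D_I|\le B^K$ and $\|\tilde p\|_{L^1}\le1$, the Cauchy–Schwarz inequality yields

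$$
\mathbb E\big[\mathbf 1_{\mathcal E^c}\|\tilde p-\hat p\|_{L^1}\big]\le\mathbb P(\mathcal E^c)+C\kappa^{-1}\varepsilon^{-K/2}\,\mathbb P(\mathcal E^c)^{1/2}=\mathsf e .
$$

This completes the proof. ∎

## E Proof of Theorem 3.4

Constants may depend on $f,g,\Theta,P_0$ and $\alpha$. The symbols $F$ and $G$ refer to $P_0$. We may assume $nt^7\ge1$.

**Step 1: the pilot.** Let $\Delta$ be the largest deviation, over $\Theta$, of the pilot averages of $f,\nabla f,g,\nabla g,gg^\top$ from their $P_0$-expectations. We claim that, for sufficiently small $\Delta$, the pilot problem is feasible and

$$
|\tilde\theta-\theta^\star|\le C\Delta . \tag{12}
$$

The rank condition provides strictly feasible points arbitrarily close to $\theta^\star$. As $\Delta\to0$, the pilot problem is therefore feasible. Every limit point of its solutions is feasible for (1) and has value at most $F(\theta^\star)$. Compactness and uniqueness give $\tilde\theta\to\theta^\star$.

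The pilot constraint gradients at $\tilde\theta$ are then linearly independent. Thus a KKT multiplier $\tilde\lambda$ exists, and $\tilde\lambda\to\lambda^\star$. Its entries are eventually positive, so all pilot constraints are active.

The map

$$
\Gamma(\theta,\lambda)=\big(\nabla_\theta(F+\lambda^\top G)(\theta),\ G(\theta)\big)
$$

vanishes at $(\theta^\star,\lambda^\star)$. Its derivative there is invertible, by the rank and second-order conditions. The pilot KKT equations give $|\Gamma(\tilde\theta,\tilde\lambda)|\le C\Delta$. The inverse function theorem proves (12).

**Step 2: calibration.** Under any $P$, Hoeffding's inequality on a net shows that the pilot averages deviate from their $P$-expectations by more than $x\in(0,1]$ with probability at most

$$
Cx^{-d}e^{-ctnx^2}. \tag{13}
$$

If $P$ is within $t^3$ of $P_0$, the two sets of expectations differ by $O(t^3)$. Hence $\Delta\le Ct^3$ outside an event of probability at most $Cn^de^{-ct^7n}$. Condition on a pilot sample with $\Delta\le Ct^3$.

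By (12), $\tilde\theta$, $\tilde J$ and $\tilde\Sigma$ are within $O(t^3)$ of $\theta^\star$, $\nabla G(\theta^\star)$ and $\Sigma$. Lemma B.1(3) and a union bound give $0\le q\le Cn^{-1/2}$, so $|m|=O(t^3)$. For $|u|\le t^2$, it follows that $\theta(u)=\theta^\star+O(t^2)$ and

$$
\nabla Y(u)=\mathrm{Id}+O(t^2),\qquad Y(0)=O(t^3),\qquad\mathbb E_P[yy^\top]=\frac{\mathrm{Id}}{1+t}+O(t^2).
$$

For small $t_0$, all steps of Algorithm 2 are defined. The assumptions of Theorem 3.3 hold with $r=t^2$, $\varepsilon=t/4$ and a constant $B$.

Since $G_P(\hat\theta)=S^{1/2}Y(\hat u)-m$, that theorem gives

$$
\sup_A\big|\mathbb P\{G_P(\hat\theta)\in A\mid\text{pilot}\}-\mathbb P_W\{S^{1/2}W-m\in A\}\big|\le Cn^Ke^{-ct^4n}. \tag{14}
$$

Taking $A=(-\infty,0]^K$ bounds the calibration error, and taking $A=\mathbb R^K$ bounds the abstention probability. Averaging over the pilot and using $K\le d$ proves both assertions.

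**Step 3: the limits.** Let $P=P_0$, with $t=1/\log n$ or $t$ fixed. By (13), $\Delta=O_{\mathbb P}(n^{-1/2}\log n)$, so $\tilde\Sigma\to\Sigma$ in probability.

First let $t=1/\log n$. Lemma B.1(3) gives $\sqrt n\,S^{1/2}W\xrightarrow{d}\mathcal N(0,\Sigma)$. The maximum of the standardized coordinates of this limit has a continuous, strictly increasing distribution function, so $\sqrt n\,q\to z^\star$ in probability. Now (14) gives the limit of $\sqrt n\,G(\hat\theta)$.

For fixed $t$, we have $S\to(1+t)\Sigma$, and the remaining sample size is asymptotic to $(1-t)n$. This produces the stated factor.

Finally, local invertibility gives

$$
|\hat u|\le\tfrac43\big(|Y(\hat u)|+|Y(0)|\big)=O_{\mathbb P}(n^{-1/2}\log n).
$$

Together with (12), this shows $|\hat\theta-\theta^\star|^2=o_{\mathbb P}(n^{-1/2})$. The Lagrangian is stationary at $\theta^\star$ and $G(\theta^\star)=0$, so

$$
F(\hat\theta)-F(\theta^\star)=-\lambda^{\star\top}G(\hat\theta)+O(|\hat\theta-\theta^\star|^2).
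$$

The limit for the objective follows. The same expansion, applied with (3) to the root-$n$ consistent estimator of [1], shows that the two methods have the same first-order cost. ∎
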